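\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\uav}{\overline{\mathrm{av}}}
\newcommand{\lav}{\underline{\mathrm{av}}}

\title{Asynchronous Stochastic Approximation Follows the Synchronous Inclusion If and Only If the Update Order Is Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the update orders under which an asynchronous stochastic approximation with a set-valued mean field behaves like the synchronous one. Blocks of coordinates are updated one at a time, each with positive frequency, and the noise has a density. The process follows the synchronous differential inclusion for every semialgebraic or o-minimal mean field if and only if the order is a normal sequence. A stationary ergodic order therefore works only if it is independent, while some deterministic orders do work. Under a cyclic order, random reshuffling, or any Markov order with memory, the block coordinate subgradient method drives some coercive polyhedral convex function to infinity from every starting point. The same construction shows that the convergence theorem of Perkins and Leslie fails for general set-valued mean fields. We recover its conclusion for mean fields of product form, and for arbitrary mean fields after adding a vanishing dither.
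\end{abstract}

\section{Introduction}

A learning algorithm often changes only one part of its state at each iteration, and one would like to analyse it as though all parts changed together. Whether this is legitimate depends on the order of the updates. For a continuous mean field the order matters only through the frequency with which each part is chosen. We show that for a discontinuous mean field the frequency of every finite pattern matters, and we find the exact condition which these frequencies must satisfy.

Consider first the synchronous process
\[
x_{n+1}=x_n+\alpha(n+1)\big[g(x_n)+V_{n+1}\big],\qquad g(x)\in F(x),
\]
where $V_n$ is noise and $F$ is set-valued, such as a best response map or minus a subdifferential. Bena\"{\i}m, Hofbauer and Sorin \cite{BHS} show that it follows the differential inclusion $\dot x\in F(x)$. In the asynchronous version $x$ is divided into blocks, and only block $I_{n+1}$ moves at iteration $n+1$. Borkar \cite{Borkar} and Konda and Borkar \cite{KB} treat this process for Lipschitz mean fields; see Yu, Wan and Sutton \cite{YWS} for recent results.

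Perkins and Leslie \cite{PL} set out to join the two theories. They state that if $I_n$ is a controlled Markov chain then the process follows
\begin{equation}\label{PLDI}
\dot x\in\Omega^\varepsilon\cdot F(x),
\end{equation}
where $\Omega^\varepsilon$ is the set of diagonal matrices with diagonal entries in $[\varepsilon,1]$. Their framework has since been used for learning in stochastic games \cite{BL,MWPS}. Inclusion \eqref{PLDI} asserts that all blocks see, on average, the same element of $F(x)$. Near a discontinuity, however, $g(x_n)$ changes as fast as $I_n$, and the two may be correlated. The theorem of Yaji and Bhatnagar \cite{YB} on Markov noise allows for this by taking a separate element of $F(x)$ for each state of the chain. The resulting inclusion is larger, and it does not say whether the correlation has any real effect. Discontinuous stochastic approximations are also studied by Nguyen and Yin \cite{NY} and Borkar and Shah \cite{BS}.

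The question has a concrete form in optimisation. Coordinate subgradient methods minimise nonsmooth convex functions when blocks are sampled independently \cite{Nesterov,DL,ZCZL}. Exact minimisation along blocks can stall at a kink (see \cite{Tseng}), but a subgradient method steps across kinks, so one might expect any fair order to do as well as independent sampling.

The aim of this paper is to settle the question for arbitrary exogenous orders. Theorem \ref{main} shows that the asynchronous process follows the synchronous inclusion, for all tame mean fields, exactly when the order is \emph{normal}: every finite word occurs with the frequency it would have under independent sampling. For sufficiency we show that a tame field has too few local shapes to predict the next letter of a normal sequence. For necessity we build a field whose discontinuities recognise a given word, and we then realise this inside the subgradient dynamics of a convex function. The result resembles the theorems of Agafonov \cite{Ag} and Schnorr and Stimm \cite{SS}, by which a sequence is normal exactly when no finite automaton can exploit it. Those theorems do not apply to a process with a continuous state and shrinking steps, and we do not use them.

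Section \ref{sec:back} fixes notation and recalls the synchronous theory. Section \ref{sec:main} states and proves the characterisation, and deduces that the process need not follow \eqref{PLDI}. Section \ref{sec:repair} gives two conditions under which \eqref{PLDI} is valid for schedules with memory. Section \ref{sec:app} applies the results to the block coordinate subgradient method. A summary follows, and two technical proofs are placed in the appendix.

\section{Background}\label{sec:back}

Throughout, $\alpha(n)=n^{-\gamma}$ for some $\gamma\in(0,1]$, $\tau_n=\sum_{k=1}^n\alpha(k)$, and $|\cdot|$ is the Euclidean norm.

\subsection{Stochastic Approximation with Differential Inclusions}

As in \cite{PL}, a \emph{stochastic approximation map} is a set-valued map with closed graph, non-empty compact convex values and at most linear growth. Let $\bar x$ be the piecewise linear function with $\bar x(\tau_n)=x_n$. It is an \emph{asymptotic pseudo-trajectory} of $\dot x\in F(x)$ if, for all $T>0$,
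\[
\lim_{t\to\infty}\ \inf_y\ \sup_{0\le s\le T}|\bar x(t+s)-y(s)|=0,
\]
where $y$ ranges over the solutions. For bounded Lipschitz $\bar x$ this means that every locally uniform limit of the shifts $\bar x(t+\cdot)$, as $t\to\infty$, is a solution.

For a bounded real sequence $a=\{a_n\}$ define
\[
\uav(a)=\sup_{T>0}\ \limsup_{n\to\infty}\ \frac1T\sum_{k\ge n:\ \tau_k<\tau_n+T}\alpha(k+1)a_k,\qquad \lav(a)=-\uav(-a).
\]
We call the range of this sum a \emph{window}. A bounded sequence is \emph{negligible} if $\uav=\lav=0$ for each of its coordinates. The window sums then tend to zero uniformly for bounded $T$, which is the Kushner--Clark condition. The functional $\uav$ is sublinear. Since $a_{n+1}-a_n$ is always negligible, $\uav$ is also shift invariant. For $\gamma=1$, summation by parts shows that $a$ is negligible exactly when its Ces\`aro means tend to zero.

\begin{theorem}[{\cite[Definition II, Proposition 1.3, Theorem 4.2]{BHS}}]\label{BHSthm}
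Let $F$ be a stochastic approximation map and $x_{n+1}=x_n+\alpha(n+1)[f_n+U_n]$. Suppose that $x_n$ is bounded, $U_n$ is negligible, and the distance from $(x_n,f_n)$ to the graph of $F$ tends to zero. Then $\bar x$ is an asymptotic pseudo-trajectory of $\dot x\in F(x)$.
\end{theorem}

\begin{lemma}\label{mart}
Fix $m\geq1$ and a filtration $\F_n$. If $Z_n$ is uniformly bounded and $\F_{n+m}$-measurable, then $Z_n-\E[Z_n|\F_{n-m}]$ is almost surely negligible. So is any uniformly bounded martingale difference sequence.
\end{lemma}

\begin{proof}
For martingale differences, Azuma's inequality shows that a window sum starting at $n$ exceeds $\eta$ in modulus with probability at most $2\exp(-c\eta^2n^\gamma)$. Apply the Borel--Cantelli lemma for rational $T$ and $\eta$. The first claim follows by splitting $n$ into residue classes modulo $2m$.
\end{proof}

\subsection{Asynchronous Updates and Normal Schedules}

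Let $I=\{1,\dots,K\}$ with $K\ge2$. Write $x=(x(1),\dots,x(K))\in\R^d$ with $x(i)\in\R^{d_i}$, and let $E_i$ be the projection onto block $i$. A \emph{schedule} is a sequence $I_1,I_2,\ldots$ in $I$, and $\nu_n(i)=\sum_{k\le n}\ind{I_k=i}$ is the local clock of block $i$. We study
\begin{equation}\label{SA}
x_{n+1}=x_n+\alpha\big(\nu_{n+1}(I_{n+1})\big)\,E_{I_{n+1}}\big[g(x_n)+V_{n+1}\big],\qquad g(x)\in F(x).
\end{equation}
This is the process of \cite{PL} when the possible update sets partition the coordinates.

Fix a probability vector $p$ with all $p_i>0$. For a word $w=w_1\cdots w_m\in I^m$ put
\[
p(w)=p_{w_1}\cdots p_{w_m},\qquad \chi^w_n=\ind{I_{n+1}\cdots I_{n+m}=w}.
\]
For any sequence $a$ let $a^{(L)}_n=L^{-1}\sum_{j=0}^{L-1}a_{n+j}$.

\begin{definition}
The schedule
\begin{itemize}
\item[(i)] \emph{has frequencies $p$} if $\chi^i-p_i$ is negligible for every letter $i$;
\item[(ii)] is \emph{balanced} if moreover $\uav\big(|(\chi^i-p_i)^{(L)}|\big)\to0$ as $L\to\infty$, for every $i$;
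\item[(iii)] is \emph{normal} if $\chi^w-p(w)$ is negligible for every word $w$.
\end{itemize}
\end{definition}

For $\gamma=1$, (iii) is normality in the sense of Borel with letter probabilities $p$. Condition (ii) asks only that most long stretches of the schedule have nearly the right letter frequencies. It holds for normal schedules and for all the schedules of Corollary \ref{ergodic}.

If the schedule has frequencies $p$ then $\nu_n(i)/n\to p_i$ by Lemma \ref{queue}(b). Put
\[
\lambda_i=p_i^{-\gamma},\qquad M_i=\lambda_iE_i,\qquad D=\sum_ip_iM_i .
\]
Then there are numbers $\kappa_n\to1$, depending only on the schedule, such that \eqref{SA} reads
\begin{equation}\label{SA2}
x_{n+1}=x_n+\alpha(n+1)\,\kappa_nM_{I_{n+1}}\big[g(x_n)+V_{n+1}\big].
\end{equation}
The \emph{synchronous inclusion} is
\begin{equation}\label{DI}
\dot x\in D\,F(x).
\end{equation}
When $\alpha(n)=1/n$ the matrix $D$ is the identity.

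\section{Asynchronous SA and Normal Schedules}\label{sec:main}

We state the results first. Assumptions (A1)--(A4) are listed in Section \ref{sec:ass}, and the rest of the section contains the proofs.

\subsection{Main Result}

\begin{theorem}\label{main}
Under (A1) and (A2) the following are equivalent.
\begin{itemize}
\item[(i)] The schedule is normal.
\item[(ii)] For all block dimensions, all $x_0$ and all $F$, $g$, $V_n$ satisfying (A3) and (A4), $\bar x$ is an asymptotic pseudo-trajectory of \eqref{DI} almost surely on the event $\sup_n|x_n|<\infty$.
\end{itemize}
If the schedule is balanced, they are also equivalent to the following.
\begin{itemize}
\item[(iii)] For all block dimensions and all $x_0$, if $f(x)=\Phi(x)+\frac12|x|^2$ with $\Phi$ convex and Lipschitz, and (A3) and (A4) hold with $F=-\partial f$, then $x_n$ converges almost surely to the minimiser of $f$.
\end{itemize}
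If the schedule is balanced and not normal, there is a polyhedral $\Phi$ for which this convergence has probability zero. This holds for every $x_0$, every choice of subgradients, and every noise satisfying (A4) with $|V_n|\le1$.
\end{theorem}

\begin{corollary}\label{ergodic}
Let the schedule be random and independent of the noise, with every letter having positive stationary probability. Suppose that it is a function of a finite irreducible Markov chain, or that it is stationary and ergodic and $\gamma=1$. If its stationary law is i.i.d., then (ii) and (iii) hold for almost every realisation. Otherwise both fail for almost every realisation, with a single function $\Phi$.
\end{corollary}

\begin{corollary}\label{PLfalse}
Let $\gamma=1$ and let $I_n$ be any irreducible aperiodic Markov chain whose transition matrix has two different rows. There is a process satisfying all the assumptions of \cite[Theorem 3.1]{PL} such that $\{0\}$ is globally attracting for \eqref{PLDI}, for every $\varepsilon>0$, and yet $\P(x_n\to0)=0$. Hence Theorem 3.1 and Corollary 3.2 of \cite{PL} do not hold for general set-valued $F$.
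\end{corollary}

\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[(A1)] $\alpha(n)=n^{-\gamma}$ with $0<\gamma\le1$.
\item[(A2)] The schedule is a fixed sequence which has frequencies $p$, with all $p_i>0$.
\item[(A3)] $F$ is a stochastic approximation map and its selection $g$ is \emph{tame}, that is, definable in an o-minimal expansion of the real field.
\item[(A4)] The $V_n$ are i.i.d., bounded and centred. Each block $V_n(i)$ has a bounded density $\varphi_i$ with $\int|\varphi_i(y+u)-\varphi_i(y)|\,dy\le C|u|$ for all $u$.
\end{itemize}

A random schedule which is independent of the noise is covered by conditioning on it. Assumption (A3) admits all semialgebraic maps, and also maps built from these and the exponential function. Assumption (A4) holds for noise which is uniform on a ball or a cube in each block. It implies that the iterates in our counterexamples almost surely avoid the discontinuities of $g$, so tie-breaking plays no part. In this section $\F_n=\sigma(V_1,\dots,V_n)$.

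\subsection{Averaging along a Normal Schedule}

Suppose in this subsection that $g$ is bounded and tame. On the scale of a single step the process sees a member of the class
\[
\Psi=\{z\mapsto g(x+az):\ x\in\R^d,\ a>0\}.
\]
Which member it sees depends on the schedule. We therefore need an estimate in which one word is good for all of $\Psi$ simultaneously.

Let $R\ge1$ be an upper bound for $2\lambda_i(|g|+|V_n|)$, for all $i$, and let $Q_m=[-Rm,Rm]^d$. For $\psi\in\Psi$ and $w\in I^m$ let $\P^{\psi,w}$ be the law of the chain
\begin{equation}\label{frozen}
z_0\text{ uniform on }Q_m,\qquad z_{k+1}=z_k+M_{w_{k+1}}\big[\psi(z_k)+V_{k+1}\big],\quad 0\le k<m,
\end{equation}
and put $S=m^{-1}\sum_{k<m}(M_{w_{k+1}}-D)\psi(z_k)$.

\begin{lemma}\label{uniform}
Assume (A4) and let $\eta>0$. There are a constant $C_\eta$ and sets $\mathcal G_m\subset I^m$, with $\sum_{w\in\mathcal G_m}p(w)\to1$, such that
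\[
\P^{\psi,w}(|S|>2\eta)\le C_\eta m^{-d-1}\qquad\text{for all }w\in\mathcal G_m\text{ and all }\psi\in\Psi .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:uniform}.
\end{proof}

\begin{lemma}\label{average}
Assume (A1), (A2) and (A4). If the schedule is normal and $g$ is bounded and tame, then
\[
x_{n+1}=x_n+\alpha(n+1)\big[Dg(x_n)+U_n\big]
\]
with $U_n$ almost surely negligible.
\end{lemma}

\begin{proof}
By \eqref{SA2} and Lemma \ref{mart} it is enough to show that $\zeta_n=(M_{I_{n+1}}-D)g(x_n)$ is negligible. Fix $\eta$ and $m$. The constants below do not depend on $m$. Call $n\geq m$ \emph{good} if every letter occurs among $I_{n-m+1},\dots,I_n$ and the word $w=I_{n+1}\cdots I_{n+m}$ lies in $\mathcal G_m$. By normality,
\[
\uav\big(\ind{n\text{ is not good}}\big)\le e_m:=\sum_i(1-p_i)^m+\sum_{w\notin\mathcal G_m}p(w),
\]
and $e_m\to0$ as $m\to\infty$.

Let $n$ be good and condition on $\F_{n-m}$. Put $\psi(z)=g(x_{n-m}+\alpha(n)z)$ and $\hat z_k=(x_{n+k}-x_{n-m})/\alpha(n)$. For $-m\le k<m$,
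\[
\hat z_{k+1}=\hat z_k+\kappa_{n,k}M_{I_{n+k+1}}\big[\psi(\hat z_k)+V_{n+k+1}\big],
\]
where the $\kappa_{n,k}$ are deterministic and tend to $1$ as $n\to\infty$. For large $n$ we have $\hat z_0\in Q_m$. Each block of $\hat z_0$ has a bounded conditional density given everything before its last update. Taking the blocks in the order of their last updates, we see that $\hat z_0$ has a density bounded by a constant. Its law is therefore at most $Cm^d$ times the uniform law on $Q_m$.

Translations and dilations act continuously on $L^1$. Replacing $\kappa_{n,k}$ by $1$ for $k\ge0$ thus changes each transition kernel by $o(1)$ in total variation, uniformly in the state and in $\psi$. Lemma \ref{uniform} now gives, as $n\to\infty$ through good values,
\[
\P\big(|\zeta^{(m)}_n|>2\eta\,\big|\,\F_{n-m}\big)\le CC_\eta/m+o(1).
\]
Apply Lemma \ref{mart} to $Z_n=|\zeta_n^{(m)}|$. Almost surely,
\[
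\uav\big(|\zeta^{(m)}|\big)\le2\eta+C'(C_\eta/m+e_m).
\]
The sequence $\zeta-\zeta^{(m)}$ is negligible. Let $m\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Recognising a Word}

The converse rests on a threshold unit of the kind used in sigma--delta modulation. Its level $h_n$ rises slowly. The unit \emph{fires} when the level is positive, and firing lowers the level by one step. The level therefore stays above about minus one step, so an input of one step makes the unit fire at the very next iteration. The next lemma makes this precise and allows for a temporary deficit $Y_n$.

\begin{lemma}\label{relay}
Let $c>0$, $s_n\ge0$ and $0\le Y_n=o(n)$. Suppose that $\sigma_n=\ind{h_n>0}$ and that, for all large $n$,
\[
h_{n+1}\ge h_n+\alpha(n+1)\big[c-\sigma_n+s_n-(Y_{n+1}-Y_n)\big].
\]
Then $z_n=h_n/\alpha(n+1)$ satisfies $z_{n+1}>s_n-1-Y_{n+1}$ for all large $n$.
\end{lemma}

\begin{proof}
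Suppose that $z_n\ge-1-Y_n$. Since $\sigma_n=1$ only when $z_n>0$, we also have $z_n-\sigma_n\ge-1-Y_n$. Hence $h_{n+1}\ge\alpha(n+1)[c+s_n-1-Y_{n+1}]$. As $1\le\alpha(n+1)/\alpha(n+2)\le1+1/n$ and $Y_n=o(n)$, this gives $z_{n+1}>s_n-1-Y_{n+1}$ when $n$ is large. By induction it remains to show that $h_n>0$ infinitely often.

If not, then $\sigma_n=0$ eventually. Summation by parts gives
\[
\sum_{k<n}\alpha(k+1)(Y_{k+1}-Y_k)\le\alpha(n)Y_n+\sum_{1\le k<n}\big(\alpha(k)-\alpha(k+1)\big)Y_k=o(\tau_n).
\]
So $h_n\ge c\tau_n-o(\tau_n)$, a contradiction.
\end{proof}

A chain of such units recognises a word. To keep the iterates bounded we store the levels as angles.

\begin{lemma}\label{necessary}
Under (A1) and (A2), statement (ii) of Theorem \ref{main} implies that $\uav(\chi^w)\le p(w)$ for every word $w$.
\end{lemma}

\begin{proof}
Let $w\in I^m$ and $0<2\delta<1-\max_ip_i$. Take $x(i)=(u_1(i),\dots,u_{m+1}(i))\in\mathbb C^{m+1}$, with noise uniform on the unit ball of each block. Put $\sigma_0=1$ and, for $1\le j\le m$,
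\[
\sigma_j=\ind{\operatorname{Im}\prod_iu_j(i)>0},\qquad \omega_{j,i}=\delta-\sigma_j+\ind{i=w_j}\sigma_{j-1},\qquad\omega_{m+1,i}=\sigma_m .
\]
For a large constant $A$, let the component of $g$ corresponding to $u=u_j(i)$ be
\begin{equation}\label{circle}
A\lambda_i^{-1}\big(\sqrt{-1}\,\omega_{j,i}\,u+u/|u|-u\big),
\end{equation}
with $0/|0|=1$. This $g$ is semialgebraic, and $F(x)=\bigcap_{r>0}\overline{\mathrm{co}}\,\{g(y):|y-x|<r\}$ is a stochastic approximation map containing it.

Write $a=A\kappa_n\alpha(n+1)$. If $A\ge4\max_i\lambda_i$ and $n$ is large, an update takes $u$ to a point $u'$ with
\[
(1-a)|u|+3a/4\le|u'|\le(1-a/2)|u|+2a.
\]
So the iterates are bounded, and eventually every $|u_j(i)|\ge1/2$. Let $h_j=A^{-1}\sum_i\arg u_j(i)$, with the arguments chosen continuously along $\bar x$. An update changes $\arg u$ by $a(\omega_{j,i}+O(1/A))+O(a^2)$. Hence, for $A$ large enough and all large $n$,
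\begin{equation}\label{angle}
h_j(n+1)=h_j(n)+\alpha(n+1)\big[\omega_{j,I_{n+1}}(x_n)+e_j(n)\big],\qquad|e_j(n)|\le\delta/2 .
\end{equation}

Let $j\le m$. While $\sin Ah_j\le0$ the bracket in \eqref{angle} is at least $\delta/2$. While $\sin Ah_j>0$ it is at most $\chi_n^{w_j}-1+2\delta$, which is a negative constant plus a negligible sequence. By Lemma \ref{queue}(a), $Ah_j$ therefore crosses a multiple of $2\pi$ infinitely often, and the heights of its excursions from that multiple tend to zero. We may thus assume that $h_j(n)\to0$, so that eventually $\sigma_j=\ind{h_j>0}$. Lemma \ref{relay} with $Y_n=0$ gives $\sigma_j(x_{n+1})\ge\ind{I_{n+1}=w_j}\sigma_{j-1}(x_n)$. Hence $\sigma_m(x_{n+m})\ge\chi^w_n$ for all large $n$.

By (ii), almost surely every limit of shifts of $\bar x$ solves \eqref{DI}. Along such a limit $h_1=\dots=h_m=0$, and the elements of $F$ are of the form \eqref{circle} with $\sigma_1,\dots,\sigma_m\in[0,1]$. At almost every time, therefore,
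\[
0=\dot h_j=\delta-\sigma_j+p_{w_j}\sigma_{j-1}\quad(j\le m),\qquad\text{and so}\qquad \dot h_{m+1}=\sigma_m\le p(w)+m\delta .
\]
Comparing with \eqref{angle} for $j=m+1$ gives $\uav(\chi^w)\le p(w)+(m+1)\delta$. Let $\delta\to0$.
\end{proof}

\subsection{Recognising a Word with a Convex Function}

Two obstacles arise when $g$ has to be minus the gradient of a convex function. First, interactions between units must be symmetric. We overcome this by giving the units very different scales. Second, the function must be bounded below, so every input is offset by a steady drain, and this may prevent a unit from firing. We overcome this by sharing the work among many chains, each of which fires rarely.

\begin{lemma}\label{convex}
Assume (A1) and (A2), and let the schedule be balanced. Given a word $w$ and $\eta,B>0$, there exist block dimensions, a linear functional $\ell$, and a function
\[
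\Phi(x)=A\sum_v\big[\langle b_v,x\rangle_+-\theta_v\langle b_v,x\rangle\big],
\]
with finitely many terms, $A>0$, $0<\theta_v<1$ and all $b_v(i)\ne0$, such that the following holds. Put
\[
g_\Phi(x)=-A\sum_v\big(\ind{\langle b_v,x\rangle>0}-\theta_v\big)b_v\in-\partial\Phi(x).
\]
For every sequence satisfying
\begin{equation}\label{pert}
x_{n+1}=x_n+\alpha(n+1)\big[M_{I_{n+1}}g_\Phi(x_n)+U_n\big],\qquad\limsup_n|U_n|\le B,
\end{equation}
the velocity $\ell_n=\ell(x_{n+1}-x_n)/\alpha(n+1)$ satisfies $\uav(\chi^w_n-\ell_n)\le p(w)+\eta$.
\end{lemma}

Note that $\Phi\ge0=\Phi(0)$, and that the errors $U_n$ need not be negligible.

\begin{proof}
\emph{Step 1: parameters.} Let $w\in I^m$. Choose $\delta\in(0,1)$ with
\[
(1+\delta)^{m+1}\prod_{j=1}^m(p_{w_j}+2\delta)\le p(w)+\eta/3.
\]
Define $Y^i_0=0$ and $Y^i_{n+1}=(Y^i_n+\chi^i_n-p_i-\delta)_+$. By Lemma \ref{queue}, $Y_n^i=o(n)$, and there is an $L\ge1$ such that
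\[
J_n=\ind{Y^i_k>L\text{ for some }i\in I\text{ and some }n<k\le n+m}
\]
satisfies $\uav(J)\le\eta/3$.

The units are the pairs $v=(r,j)$ with $1\le r\le q$ and $0\le j\le m$. Choose
\[
\frac1q<\theta_{1,0}<\dots<\theta_{q,0}<\frac{1+\delta}q,\qquad\theta_{r,j}=(1+\delta)(p_{w_j}+2\delta)\,\theta_{r,j-1},
\]
with $q$ so large that $(1+\delta)\theta_vL\le\delta$ for all $v$. Then
\begin{equation}\label{rates}
\sum_r\theta_{r,m}\le p(w)+\eta/3.
\end{equation}
Choose $c\in(0,\eta/3]$ such that $2c$ is at most each of $\theta_{1,0}-1/q$, $\theta_{r,0}-\theta_{r-1,0}$ and $\delta\theta_v$.

Arrange the units in a tree with root $(1,0)$. Every other unit $v$ has a parent $v^-$ and gains $\beta_v(i)$, given by
\[
\begin{array}{lll}
v=(r,0),\ r\ge2:&\quad v^-=(r-1,0),&\quad\beta_v(i)=1;\\[2pt]
v=(r,j),\ j\ge1:&\quad v^-=(r,j-1),&\quad\beta_v(i)=(1+\delta)\ind{i=w_j}.
\end{array}
\]
Write $|v|$ for the depth of $v$, and $N=q(m+1)$ for the number of units.

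\emph{Step 2: the function.} For $\epsilon>0$ let $G^i$ be the symmetric $N\times N$ matrix with
\[
G^i_{vv}=\epsilon^{|v|},\qquad G^i_{vv^-}=G^i_{v^-v}=-\epsilon^{|v|}\beta_v(i),
\]
and all other entries zero. Multiplying $G^i$ on both sides by $\mathrm{diag}(\epsilon^{-|v|/2})$ gives the identity plus $O(\sqrt\epsilon)$. Fix $\epsilon\le c/6$ so small that every $G^i$ is positive definite. Take all $d_i=N$. For each $i$ choose a basis $\{b_v(i)\}_v$ of $\R^N$ with Gram matrix $G^i/\lambda_i$, so that $\langle b_u,M_ib_v\rangle=G^i_{uv}$. Since these are bases, there is a vector $b$ such that, for every $i$, $\langle b,M_ib_v\rangle$ equals $-1$ when $v$ is of the form $(r,m)$ and $0$ otherwise. Put
\[
\ell(x)=\frac{\langle b,x\rangle}A,\qquad h_v(n)=\frac{\langle b_v,x_n\rangle}{A\epsilon^{|v|}},\qquad\sigma_v(n)=\ind{h_v(n)>0}.
\]
Taking inner products in \eqref{pert} gives
\begin{align}
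\frac{h_v(n+1)-h_v(n)}{\alpha(n+1)}&=\theta_v-\sigma_v(n)+\beta_v(I_{n+1})\big(\sigma_{v^-}(n)-\theta_{v^-}\big)+e_v(n),\label{unit}\\
\ell_n&=\sum_r\big(\sigma_{r,m}(n)-\theta_{r,m}\big)+e(n),\label{readout}
\end{align}
where the parent term is absent for the root. The children of $v$ contribute at most $3\epsilon$ to $|e_v(n)|$. The rest of $e_v(n)$, and all of $e(n)$, is a fixed linear function of $U_n/A$. Choose $A$ so large that $|e_v(n)|,|e(n)|\le c$ for all large $n$. From now on $n$ is large.

\emph{Step 3: at every iteration some unit $(r,0)$ fires.} For the root, the right side of \eqref{unit} is at least $1/q+c-\sigma_v(n)$. Lemma \ref{relay} with $s_n=Y_n=0$ gives $h_v(n)>-\alpha(n+1)$, and hence $h_v(n)-\alpha(n+1)\sigma_v(n)>-\alpha(n+1)$. If the root does not fire at iterations $n+1,\dots,n+q-1$, then
\[
h_v(n+q)\ge-\alpha(n+1)+(1/q+c)\sum_{k=1}^q\alpha(n+k)>0 .
\]
So the root fires at least once in any $q$ consecutive iterations. For $v=(r,0)$ with $r\ge2$, Lemma \ref{relay} applies with $s_n=\sigma_{v^-}(n)$ and $Y_n=0$. It gives $\sigma_{r,0}(n+1)\ge\sigma_{r-1,0}(n)$. Therefore
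\begin{equation}\label{clock}
\sum_{r=1}^q\sigma_{r,0}(n)\ge\sum_{r=1}^q\sigma_{1,0}(n-r+1)\ge1 .
\end{equation}

\emph{Step 4: the branches read the word.} Let $v=(r,j)$ with $j\ge1$. Put $i=w_j$, $t=(1+\delta)\theta_{v^-}$ and $s_n=(1+\delta)\chi_n^i\sigma_{v^-}(n)$. The right side of \eqref{unit} equals
\[
s_n-\sigma_v(n)+t\delta+e_v(n)-t(\chi^i_n-p_i-\delta)\ \ge\ s_n-\sigma_v(n)+c-t(Y^i_{n+1}-Y^i_n).
\]
Apply Lemma \ref{relay} with $Y_n=tY^i_n$, and recall that $tL\le\delta$. It follows that $v$ fires at iteration $n+1$ whenever $v^-$ fires at iteration $n$, $I_{n+1}=w_j$ and $Y^i_{n+1}\le L$. Starting from \eqref{clock} and using this $m$ times, we obtain
\[
\sum_r\sigma_{r,m}(n+m)\ge\chi^w_n-J_n .
\]
By \eqref{rates} and \eqref{readout}, $\chi^w_n-\ell_{n+m}\le p(w)+2\eta/3+J_n$. Taking $\uav$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main} and its Corollaries}\label{sec:proof}

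Over the words of a given length, both $\chi^w_n$ and $p(w)$ sum to one. So the schedule is normal as soon as $\uav(\chi^w)\le p(w)$ for all $w$. Lemma \ref{necessary} thus proves that (ii) implies (i).

\emph{(i) implies (ii).} For each integer $r$ apply Lemma \ref{average} to the bounded tame map $g(x)\ind{|x|\le r}$. On the event $\sup_n|x_n|\le r$ the resulting process coincides with \eqref{SA}. Theorem \ref{BHSthm}, applied to $DF$, gives (ii).

\emph{(ii) implies (iii).} Here $g(x)+x$ is bounded. Each update replaces $x_n(i)$ by a convex combination of itself and a vector in a fixed ball, so the iterates stay in a fixed compact set. For convex $f$ and absolutely continuous $y$, at almost every time,
\begin{equation}\label{chain}
\tfrac{d}{dt}f(y)=\langle s,\dot y\rangle\quad\text{for all }s\in\partial f(y);
\end{equation}
see \cite[Lemma 3.3]{Brezis}. Let $x^*$ be a minimiser and $|x|_*^2=\langle x,D^{-1}x\rangle$. Along a solution of \eqref{DI}, $f$ is non-increasing by \eqref{chain}, and $\frac d{dt}|y-x^*|_*^2\le-2(f(y)-f(x^*))$. Hence
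\begin{equation}\label{rate}
f(y(T))-f(x^*)\le|y(0)-x^*|_*^2/(2T).
\end{equation}
As $T$ is arbitrary, $f$ tends to its minimum along any bounded asymptotic pseudo-trajectory.

\emph{Failure of (iii).} Let the schedule be balanced and not normal. Choose $w$ and $\eta>0$ with $\uav(\chi^w)>p(w)+\eta$, and take $\Phi$ from Lemma \ref{convex} with $B=\max_i\lambda_i$. The minimiser of $f$ is $0$. Since every $b_v(i)\ne0$, (A4) shows that almost surely $\langle b_v,x_n\rangle\ne0$ for all $v$ and all $n\ge1$. So $g(x_n)=g_\Phi(x_n)-x_n$, however subgradients are chosen. Suppose that $x_n\to0$. Then \eqref{SA2} has the form \eqref{pert}, and $\ell_n$ is negligible because its window sums are increments of $\ell(x_n)$. Lemma \ref{convex} gives $\uav(\chi^w)\le p(w)+\eta$, a contradiction. \qed

\begin{proof}[Proof of Corollary \ref{ergodic}]
Let $P(w)$ be the stationary probability of $w$. Almost surely $\chi^w-P(w)$ is negligible for every $w$. In the stationary case with $\gamma=1$ this is the ergodic theorem. In the Markov case, Poisson's equation for the chain of paths of length $m$ writes $\chi^w-P(w)$ as a bounded martingale difference plus a telescoping term, and Lemma \ref{mart} applies.

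It follows that $\uav(|(\chi^i-p_i)^{(L)}|)$ equals the corresponding stationary expectation, which tends to zero by ergodicity. So the schedule is balanced, and it is normal exactly when $P(w)=p(w)$ for all $w$. By the bound in Lemma \ref{queue}(c), the number $L$ in Lemma \ref{convex} can be chosen from $P$ alone, and hence so can $\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{PLfalse}]
Take $F=-\partial f$, with $\Phi$ from Corollary \ref{ergodic}. The iterates stay in a fixed compact set, the noise is bounded and the transition matrix is constant, so the assumptions of \cite{PL} hold. We have $\P(x_n\to0)=0$.

A solution of \eqref{PLDI} has $\dot y=-\omega s$ with $\omega\in\Omega^\varepsilon$ and $s\in\partial f(y)$. By \eqref{chain} and strong convexity, $\frac d{dt}f(y)\le-\varepsilon|s|^2\le-2\varepsilon f(y)$. So $\{0\}$ attracts bounded sets uniformly. Every bounded asymptotic pseudo-trajectory of \eqref{PLDI}, in our sense or in that of \cite{PL}, therefore tends to $0$.
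\end{proof}

\begin{remark}
The step of \cite{PL} which fails is Lemma 3.6. Its proof tests the weak convergence of the relative step sizes against a function built from the values $g(x_n)$. That function is not fixed: it changes from one window to the next and oscillates as fast as the schedule.
\end{remark}

\section{Schedules with Memory}\label{sec:repair}

In reinforcement learning the schedule is produced by the environment and cannot be made normal. We now give two ways of recovering the conclusion of \cite{PL}. The second uses dither, a classical device for smoothing discontinuities \cite{ZS,ENW}.

\subsection{Assumptions}

Let $\rho_n\ge0$ and consider
\begin{equation}\label{dither}
x_{n+1}=x_n+\alpha\big(\nu_{n+1}(I_{n+1})\big)E_{I_{n+1}}\big[g(x_n+\rho_n\xi_{n+1})+V_{n+1}\big].
\end{equation}
Here $\F_n$ is the whole history up to iteration $n$, and $\xi_{n+1}$ is uniform on the unit ball of $\R^d$ and independent of $(\F_n,I_{n+1})$.

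\begin{itemize}
\item[(B1)] The iterates lie in a compact set $X$, and $g$ is any Borel selection of a stochastic approximation map $F$. The noise is uniformly bounded, and $\E[V_{n+1}|\F_n,I_{n+1}]=0$.
\item[(B2)] Either the schedule is balanced, and we put $\pi(x)=p$; or $\P(I_{n+1}=j|\F_n)=P_{x_n}(I_n,j)$, where $P_x$ is irreducible and continuous in $x\in X$, and $\pi(x)$ is its stationary law.
\item[(B3)] One of the following holds:
\begin{itemize}
\item[(a)] $\rho_n=0$, and $F(x)=F_1(x)\times\dots\times F_K(x)$ with $F_i(x)\subset\R^{d_i}$;
\item[(b)] $\rho_n=(n+1)^{-\gamma'}$ with $0<\gamma'<\gamma$.
\end{itemize}
\end{itemize}

Put $\mu_n=\nu_n/n$, $\varepsilon_0=\min_{i,\,x\in X}\pi_i(x)>0$ and $D(x,\mu)=\sum_i\pi_i(x)\max\{\mu_i,\varepsilon_0\}^{-\gamma}E_i$. We extend each $\pi_i$ to a continuous function from $\R^d$ to $[\varepsilon_0,1]$.

\subsection{Convergence}

\begin{theorem}\label{repair}
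Under (A1) and (B1)--(B3), the interpolation of $(x_n,\mu_n)$ is almost surely an asymptotic pseudo-trajectory of
\begin{equation}\label{joint}
\dot x\in D(x,\mu)F(x),\qquad\dot\mu=\ind{\gamma=1}\big(\pi(x)-\mu\big).
\end{equation}
In particular, after a constant change of timescale, $\bar x$ is an asymptotic pseudo-trajectory of \eqref{PLDI} with $\varepsilon=\varepsilon_0^2$. For a balanced schedule it is an asymptotic pseudo-trajectory of \eqref{DI}.
\end{theorem}

\begin{proof}
Fix $i$ and let $a_n=\chi^i_n-\pi_i(x_n)$. We claim that $\uav(|a^{(L)}|)\to0$ almost surely. For a balanced schedule this is the definition. In the Markov case $x_{n+1}-x_n\to0$ almost surely. Indeed, each block which is updated infinitely often has step sizes tending to zero, and the others eventually stop moving. Moreover, by compactness and irreducibility, a sufficiently long stretch during which $x_n$ barely moves visits every letter with probability bounded below. So every local clock tends to infinity. Given $\F_n$, the next $L$ letters then have a law within $o(1)$ of that of the chain $P_{x_n}$. The solution of Poisson's equation for $P_x$ is bounded on $X$, so $\E[|a_n^{(L)}|\mid\F_n]\le CL^{-1/2}+o(1)$. Lemma \ref{mart} proves the claim.

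If $c_n$ is bounded and $c_{n+1}-c_n\to0$, then $(ac)^{(L)}_n=a^{(L)}_nc_n+o(1)$. Hence, almost surely,
\begin{equation}\label{slow}
a_nc_n\text{ is negligible for every such sequence }c_n .
\end{equation}
Taking $c_n=1$ and using Lemma \ref{queue}(b) gives $\liminf_n\mu_n(i)\ge\varepsilon_0$. The identity $\mu_{n+1}(i)-\mu_n(i)=(\chi^i_n-\mu_n(i))/(n+1)$ gives the second equation of \eqref{joint}, up to a negligible error. Also $\alpha(\nu_n(i))=\alpha(n)\mu_n(i)^{-\gamma}$, so $x_{n+1}-x_n=O(\alpha(n))$.

Under (B3)(b), let $g_n$ be the average of $g$ over the ball with centre $x_n$ and radius $\rho_n$. Since $|x_{n+1}-x_n|/\rho_n\to0$ and $\rho_{n+1}/\rho_n\to1$, we have $g_{n+1}-g_n\to0$. Lemma \ref{mart} and \eqref{slow} give
\[
x_{n+1}=x_n+\alpha(n+1)\big[D(x_n,\mu_n)g_n+U_n\big]
\]
with $U_n$ negligible. As $F$ is upper semi-continuous with convex values, the distance from $(x_n,g_n)$ to its graph tends to zero. Theorem \ref{BHSthm} applies to the pair $(x_n,\mu_n)$.

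Under (B3)(a), let $(y,\mu)$ be a limit of shifts of the interpolation. Fix $i$ and $e\in\R^{d_i}$. The support function $s(x)=\max_{u\in F_i(x)}\langle e,u\rangle$ is upper semi-continuous, so on $X$ it is a decreasing limit of continuous functions $\bar s$. Bound $\langle e,g(x_n)(i)\rangle$ by $\bar s(x_n)$, and apply Lemma \ref{mart} and \eqref{slow}. This gives $\langle e,\dot y(i)\rangle\le\pi_i(y)\mu_i^{-\gamma}\bar s(y)$ almost everywhere. Let $\bar s\downarrow s$ and let $e$ range over a countable dense set. Then $\dot y(i)\in\pi_i(y)\mu_i^{-\gamma}F_i(y)$ for each $i$, which is \eqref{joint} because $F$ is a product.

Finally, the diagonal entries of $D(x,\mu)$ lie in $[\varepsilon_0,1/\varepsilon_0]$ along any limit, and $\mu_n\to p$ for a balanced schedule.
\end{proof}

\begin{remark}
The best response map in the actor--critic algorithm of \cite{PL} is a product over states, as in (B3)(a). Corollary \ref{PLfalse} is therefore not a counterexample to that application.
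\end{remark}

\begin{remark}
The condition $\gamma'<\gamma$ in (B3)(b) is sharp. If $\rho_n=O(\alpha(n))$, the argument of Section \ref{sec:proof} applies to the points $x_n+\rho_n\xi_{n+1}$, with a larger value of $B$ in \eqref{pert}. Convergence then fails as before.
\end{remark}

\section{An Application: The Block Coordinate Subgradient Method}\label{sec:app}

With $F=-\partial f$, the process \eqref{SA} is the block coordinate subgradient method. Without the quadratic term of Theorem \ref{main}(iii), nothing confines the iterates, and the alternative to convergence is divergence.

\begin{theorem}\label{subgrad}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] Let the schedule be normal, let $f$ be convex, Lipschitz and coercive, and assume (A3) and (A4). Then $f(x_n)\to\min f$ almost surely.
\item[(b)] Let the schedule be balanced, and suppose that $\lav(\chi^w)>p(w)$ for some word $w$. Then there are block dimensions and a coercive polyhedral convex function $f$ such that
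\[
\liminf_{n\to\infty}f(x_n)/\tau_n>0\quad\text{almost surely}.
\]
This holds for every $x_0$, every choice of subgradients, and every noise satisfying (A4) with $|V_n|\le1$. It also holds without noise, if the derivative of $t\mapsto t_+$ at $0$ is taken to be $0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume that $f(0)=\min f=0$. By Theorem \ref{main} and \eqref{rate} it is enough to show that $x_n$ is bounded. Since $g$ is bounded, Lemma \ref{average} applies. Let $n,\dots,n'-1$ be a window with $T=1$, and put $y_k=x_n+\sum_{j=n}^{k-1}\alpha(j+1)Dg(x_j)$. Then $\max_{n\le k\le n'}|y_k-x_k|\to0$ as $n\to\infty$. Since $\langle g(x),x\rangle\le-f(x)$,
\[
|y_{n'}|_*^2\le|x_n|_*^2-2\sum_{k=n}^{n'-1}\alpha(k+1)f(x_k)+o(1).
\]
Coercivity and convexity give $f(x)\ge c|x|_*-C$, and $|x_k-x_n|$ is uniformly bounded on windows. If $n$ and $|x_n|_*$ are large, it follows that $|y_{n'}|_*\le|x_n|_*-c/2$, and so $|x_{n'}|_*\le|x_n|_*$. Thus $x_n$ is bounded.

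(b) Apply Lemma \ref{convex} with $0<\eta<\lav(\chi^w)-p(w)$ and $B=2\max_i\lambda_i$. Let $f=\Phi+\|\cdot\|_\infty$. Subgradients of $\|\cdot\|_\infty$ have Euclidean norm at most one. As in Section \ref{sec:proof}, or by the stated convention when there is no noise, the subgradient of $\Phi$ used at $x_n$ is $-g_\Phi(x_n)$. So \eqref{pert} holds, and
\[
\lav(\ell_n)\ge\lav(\chi^w)-p(w)-\eta>0.
\]
Summing over windows gives $\liminf_n\ell(x_n)/\tau_n>0$. Finally $f(x)\ge\|x\|_\infty\ge c\,\ell(x)$ for some $c>0$.
\end{proof}

\begin{corollary}\label{orders}
For every $K\ge2$ and $\gamma\in(0,1]$, the divergence in Theorem \ref{subgrad}(b) occurs under each of the following orders: the cyclic order; a fresh uniform permutation in each epoch; and any irreducible Markov chain whose transition matrix has two different rows. For $\gamma=1$, the convergence in Theorem \ref{subgrad}(a) holds under the deterministic order obtained by concatenating the base-$K$ expansions of $1,2,3,\ldots$, with digits identified with blocks.
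\end{corollary}

\begin{proof}
The first three orders are functions of finite irreducible Markov chains. None is i.i.d.; under reshuffling, for instance, no letter occurs three times in a row. By the proof of Corollary \ref{ergodic} they are balanced, and some word has $\lav(\chi^w)=P(w)>p(w)$. The last order is Champernowne's sequence \cite{Ch} in base $K$, which is normal.
\end{proof}

\section{Summary}

For tame set-valued mean fields, an exogenous schedule with positive frequencies reproduces the synchronous dynamics exactly when it is normal. Among stationary ergodic schedules this leaves only independent sampling. Any memory, however weak or distant, is detected by some convex function. A schedule with memory can still be used if the mean field is a product over the blocks, or if it is evaluated with a dither which vanishes more slowly than the step size.

Two limitations should be noted. The block dimensions in our counterexamples depend on the schedule, and we have not characterised the safe schedules in a fixed dimension. The counterexamples need no noise, but our proof that normality is sufficient does use the density in (A4).

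\appendix
\section{Omitted Proofs}

\subsection{Fluctuations of a Negligible Sequence}

\begin{lemma}\label{queue}
Let $a_n$ be negligible with $|a_n|\le1$, and let $\delta>0$. Put $Y_0=0$ and $Y_{n+1}=(Y_n+a_n-\delta)_+$.
\begin{itemize}
\item[(a)] The sums $\Sigma_{k,n}=\sum_{j=k}^{n-1}\alpha(j+1)(a_j-\delta)$ tend to $-\infty$ as $n\to\infty$, and $\sup_{n\ge k}\Sigma_{k,n}\to0$ as $k\to\infty$.
\item[(b)] $\alpha(n)Y_n\to0$, and $n^{-1}\sum_{k<n}a_k\to0$.
\item[(c)] $\uav(\ind{Y_n>L})\le\delta^{-1}\uav(|a^{(L)}|)$ for every integer $L\geq1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Cut the sum into windows with $T=1$. Each late complete window contributes at most $-\delta/2$, and a late incomplete one contributes at most $o(1)$.

(b) Let $k\le n$ be the last time with $Y_k=0$. Then $Y_{j+1}-Y_j=a_j-\delta$ for $k\le j<n$. Since $\alpha$ decreases, summation by parts gives $0\le\alpha(n)Y_n\le\Sigma_{k,n}$. By (a), $k\to\infty$ as $n\to\infty$, and $\alpha(n)Y_n\to0$. In particular $\sum_{k<n}a_k\le\delta n+Y_n=\delta n+o(n)$. This holds for all $\delta$, and also with $-a$ in place of $a$.

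(c) Define $\tilde Y_n$ in the same way as $Y_n$, with $a^{(L)}$ in place of $a$. We have $Y_n=\max_{k\le n}\sum_{j=k}^{n-1}(a_j-\delta)$, and the sums of $a$ and $a^{(L)}$ over any interval differ by at most $L$. So $|Y_n-\tilde Y_n|\le L$, and
\[
\delta\ind{Y_{n+1}>L}\le\delta\ind{\tilde Y_{n+1}>0}\le\tilde Y_n-\tilde Y_{n+1}+|a_n^{(L)}|.
\]
Over a window starting at $n$, the sum of $\alpha(k+1)(\tilde Y_k-\tilde Y_{k+1})$ is at most $\alpha(n+1)\tilde Y_n$. This tends to zero by (b).
\end{proof}

\subsection{Proof of Lemma \ref{uniform}}\label{app:uniform}

We use two known facts. A definable family of sets in an o-minimal structure has finite Vapnik--Chervonenkis dimension \cite{Las}. A uniformly bounded class of real functions whose subgraphs have finite Vapnik--Chervonenkis dimension has, for each $\rho\in(0,1)$, a $\rho$-net of size at most $C\rho^{-s}$ in $L^1$ of any probability measure, where $C$ and $s$ depend only on the class \cite[Theorem 2.6.7]{VW}.

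Apply these facts to each coordinate of $\Psi$, with the uniform law on $2Q_m$. We obtain a set $\Psi_m\subset\Psi$, of size polynomial in $m$, such that for every $\psi\in\Psi$ some $\psi'\in\Psi_m$ satisfies
\begin{equation}\label{net}
\int_{2Q_m}|\psi-\psi'|\,dz\le m^{-d-2}.
\end{equation}

Fix $\psi'\in\Psi_m$, and draw the letters of $w$ independently from $p$. The terms of $S$ are then bounded martingale differences, so Azuma's inequality gives
\[
\sum_wp(w)\,\P^{\psi',w}(|S|>\eta)\le2d\,e^{-c\eta^2m}.
\]
Let $\mathcal G_m$ be the set of $w$ for which $\P^{\psi',w}(|S|>\eta)\le m^{-d-1}$ for all $\psi'\in\Psi_m$. By Markov's inequality,
\[
\sum_{w\notin\mathcal G_m}p(w)\le2d\,|\Psi_m|\,m^{d+1}e^{-c\eta^2m}\to0 .
\]

Now let $w\in\mathcal G_m$ and $\psi\in\Psi$, and take $\psi'$ as in \eqref{net}. Under $\P^{\psi,w}$ each $z_k$ lies in $2Q_m$ and has a density bounded by a constant independent of $\psi$, $w$, $k$ and $m$. Indeed, the blocks which have not yet been updated have joint density at most one. Every other block $i$ has conditional density at most $\lambda_i^{-d_i}\sup\varphi_i$ given everything before its last update. Hence
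\[
\E^{\psi,w}\big|\psi(z_k)-\psi'(z_k)\big|\le Cm^{-d-2}.
\]
Run the chains \eqref{frozen} for $\psi$ and $\psi'$ from the same $z_0$, and couple each transition maximally for as long as they agree. By (A4), if they agree at $z_k$ then they separate at the next step with probability at most $C|\psi(z_k)-\psi'(z_k)|$. So they separate at some time with probability at most $Cm^{-d-1}$.

If they never separate, the two values of $S$ differ by at most $Cm^{-1}\sum_{k<m}|\psi(z_k)-\psi'(z_k)|$. This exceeds $\eta$ with probability at most $C\eta^{-1}m^{-d-2}$. Altogether,
\[
\P^{\psi,w}(|S|>2\eta)\le m^{-d-1}+Cm^{-d-1}+C\eta^{-1}m^{-d-2},
\]
as required. \qed

\end{document}
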